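# STATIONARY POINTS SUFFICE FOR OFFLINE PREFERENCE-BASED VALUE OPTIMIZATION OVER CONVEX, POLICY-REALIZABLE CLASSES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study offline preference-based reinforcement learning (PbRL) by minimization of a single loss over value functions. The known guarantee for this approach, due to Kang & Oh (2026), needs a global minimizer of a non-convex loss and data that cover every greedy policy of the class. We remove both requirements. We smooth their value alignment loss, add one conservative term, and prove that *every* approximate stationary point competes with *every* policy that the data cover, with sample complexity $\tilde{\mathcal O}(\varepsilon^{-2})$. The result assumes finitely many actions, realizable reward and transition classes, and a convex value class of bounded complexity that contains the action-value functions of its own softmax policies. The convex hull of any finite class meeting the assumptions of Kang & Oh qualifies, at a logarithmic cost in samples. A suitable point is found with polynomially many linear minimizations over the class. For non-convex classes, we bound suboptimality through the excess loss in a convex quadratic problem that has the same gradient. Finally, we show that the value alignment loss can have bad local minima when only the optimal value function is realizable.

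## 1 INTRODUCTION

Preference-based reinforcement learning (PbRL) replaces a hand-designed reward with comparisons between trajectories (Christiano et al., 2017). In the offline setting, the trajectories and comparisons are fixed in advance. A useful algorithm should then have three properties. It should need coverage of only one good policy, it should attain the $\varepsilon^{-2}$ sample complexity, and its guarantee should apply to what a first-order optimizer returns.

Existing methods with general function approximation do not have all three. FREEHAND (Zhan et al., 2024) has the first two, but solves a max-min problem over policies and confidence sets of models. APPO (Kang & Oh, 2025) replaces this problem with an actor-critic loop, and its bound is of order $\varepsilon^{-4}$. PVO (Kang & Oh, 2026) minimizes a single *value alignment loss* and recovers the $\varepsilon^{-2}$ rate. It requires coverage of all greedy policies, which its authors describe as a trade-off for practicality.

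PVO also leaves an optimization question open. Its loss is meant for gradient-based training, but its theorem concerns a global minimizer. The loss contains a maximum over actions and can be non-convex even for linear value functions.

We show that one observation resolves both issues. After smoothing, the loss has the same gradient at $f$ as a convex quadratic loss for evaluating the softmax policy of $f$. With a conservative term added, that quadratic loss is a pessimistic critic objective. A stationary point over a convex class is therefore a pessimistic critic for a policy that is already greedy, up to smoothing, with respect to that critic. Actor-critic methods approach this situation through an average over many rounds. Here it holds at any stationary point. Our contributions are as follows.

- **Algorithm.** Conservative PVO (CPVO) seeks a stationary point of one smooth objective. It has no actor and no confidence set, and it returns a single Markov policy. Over a convex class it stops after polynomially many linear minimizations (Proposition 3.2).

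- **Theoretical Guarantee.** Suppose the reward and transition classes are realizable and the value class is closed under evaluation of its softmax policies. Then the suboptimality of any value function is at most its stationarity gap plus a statistical error (Theorem 4.1). Over convex classes this gives sample complexity $\tilde{\mathcal O}(\varepsilon^{-2})$ under single-policy coverage (Corollary 4.2).

- **General Function Classes.** The rate holds for the convex hull of an arbitrary finite class and for norm-bounded linear classes of any dimension. It also holds at local minima of norm-constrained parallel networks that have an inactive block at each step (Corollary 4.3).

- **Role of Policy Realizability.** For linear classes in finite MDPs, closure under soft policy evaluation is equivalent to every stationary point of every positive definite quadratic Bellman loss having zero loss (Proposition 5.1). Realizability of the optimal value function alone does not prevent bad local minima of the PVO loss (Proposition 5.2).

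| Method | Coverage | Rate | Guarantee applies to |
|---|---|---|---|
| FREEHAND | one policy | $\varepsilon^{-2}$ | a global max-min solution |
| APPO | one policy | $\varepsilon^{-4}$ | a policy mixture, with a global minimization in each round |
| PVO | all greedy policies | $\varepsilon^{-2}$ | a global minimizer |
| CPVO | one policy | $\varepsilon^{-2}$ up to logarithms | any approximate stationary point over the convex hull |

### 1.1 RELATED WORK

**Offline PbRL Theory.** Zhu et al. (2023a) analyze pessimism for linear rewards. Jia et al. (2025) show that state-action coverage suffices for trajectory-level feedback when the behavior policy is Markov. Ren & Xie (2026) obtain an $\varepsilon^{-2}$ rate without a transition model. They assume Bellman completeness and a policy class of bounded size, and solve a min-max problem in each round.

**Conservative Objectives.** Our conservative term is a version of the CQL regularizer (Kumar et al., 2020). The associated critic objective follows Xie et al. (2021), Cheng et al. (2022) and Kang & Oh (2025; 2026). Garg et al. (2021) eliminate the actor through a softmax in imitation learning. Liu et al. (2024) and Cen et al. (2025) express pessimism as one loss in KL-regularized bandit models and analyze its global minimizer. Liu et al. (2026) show that acting greedily on the most pessimistic member of a finite class can be unsafe. Their positive results, which include an analysis of CQL, use additional structure such as action gaps or regularization.

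**Optimization Landscapes.** Stationary points of policy optimization are near-optimal under closure and distribution-mismatch conditions (Scherrer & Geist, 2014; Agarwal et al., 2021; Bhandari & Russo, 2024). For Bellman losses in control (Baird, 1995; Maei et al., 2010; Dai et al., 2018), the usual convergence guarantee is stationarity alone. Our descent direction comes from the classical fact that policy iteration is Newton's method (Puterman & Brumelle, 1979), which Filar & Tolwinski (1991) used as a search direction for the tabular squared residual. We know of no earlier partial-coverage guarantee for all stationary points of a value-based objective in stochastic MDPs.

## 2 PRELIMINARIES

**Markov Decision Processes.** The MDP has state space $\mathcal S$, finite action set $\mathcal A$, horizon $H$, transitions $P^\star$, rewards $r^\star$ and a fixed initial state $s_1$. For a trajectory $\tau=(s_1,a_1,\dots,s_H,a_H)$ and any reward $r$, let $r(\tau)=\sum_h r_h(s_h,a_h)$. The value of a possibly history-dependent policy is $J(\pi)=\mathbb E_\pi[r^\star(\tau)]$.

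We write $Pv(s,a)=\mathbb E_{s'\sim P(\cdot\mid s,a)}[v(s')]$ and $f_h(s,\pi)=\mathbb E_{a\sim\pi_h(\cdot\mid s)}[f_h(s,a)]$. A Markov policy has action values $Q_h^\pi=r_h^\star+P_h^\star Q^\pi_{h+1}(\cdot,\pi)$. Functions indexed by $H+1$ are zero, and we assume measurability throughout.

**Offline Preference-based Reinforcement Learning.** There are two independent datasets. The set $\mathcal D_{\rm PF}$ contains $M$ labeled trajectory pairs, and $\mathcal D_{\rm TJ}$ contains $N$ unlabeled pairs. All trajectories are i.i.d. from an unknown policy $\mu$, which may be history-dependent. Labels follow
$$\mathbb P(y=1\mid\tau^0,\tau^1)=\Phi\big(r^\star(\tau^1)-r^\star(\tau^0)\big)$$
for a known link $\Phi$ with $\Phi'\ge1/\kappa>0$ on $[-2R_{\max},2R_{\max}]$.

**Function Approximation.** We are given a finite reward class $\mathcal R$, finite transition classes $\mathcal P_h$, and a possibly infinite value class $\mathcal F=\mathcal F_1\times\dots\times\mathcal F_H$. Let $|\mathcal P|=\max_h|\mathcal P_h|$. We assume $|r(\tau)|\le R_{\max}\le B$ for $r\in\mathcal R$ and $|f_h|\le B$ for $f\in\mathcal F$. The maximum likelihood estimates from $\mathcal D_{\rm PF}$ and $\mathcal D_{\rm TJ}$ are $\hat r\in\mathcal R$ and $\hat P_h\in\mathcal P_h$.

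**Additional Notations.** For a function $x$ of a trajectory, let $\Delta x=x(\tau^0)-x(\tau^1)$. The symbol $\hat{\mathbb E}$ denotes the average over the pairs in $\mathcal D_{\rm TJ}$, with $\hat{\mathbb E}[x]=\hat{\mathbb E}[x(\tau^0)]$. We use the seminorm $\|x\|_N=(\hat{\mathbb E}[(\Delta x)^2])^{1/2}$. The letter $c$ denotes absolute constants that may change between occurrences.

## 3 ALGORITHM

### 3.1 CONSERVATIVE VALUE ALIGNMENT

We smooth the value-type induced reward of Kang & Oh (2026).

**Definition 1** (Soft Induced Reward). *Fix $\alpha>0$. For bounded $f$, let*
$$V_{h,f}(s)=\alpha\log\Big(\frac1{|\mathcal A|}\sum_a e^{f_h(s,a)/\alpha}\Big),\qquad \pi_{f,h}(a\mid s)\propto e^{f_h(s,a)/\alpha}.$$
*The induced rewards are $r_{h,f}=f_h-P_h^\star V_{h+1,f}$ and $\hat r_{h,f}=f_h-\hat P_hV_{h+1,f}$.*

Note that $|V_{h,f}|\le\|f_h\|_\infty$ and $f_h(s,a)\le V_{h,f}(s)+\alpha\log|\mathcal A|$. For $\lambda>0$, our objective is
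$$G(f)=\underbrace{V_{1,f}(s_1)-\hat{\mathbb E}[\hat r_f]}_{\text{conservative term}}+\lambda\underbrace{\|\hat r_f-\hat r\|_N^2}_{\text{value alignment loss}}.\tag{1}$$
At the population level and with the true transitions, the conservative term telescopes to the CQL regularizer $\sum_h\mathbb E_\mu[V_{h,f}(s_h)-f_h(s_h,a_h)]$.

To analyze (1), we freeze the policy. For a Markov policy $\pi$, define
$$U^\pi_{h,g}(s)=g_h(s,\pi)-\alpha\,\mathrm{KL}\big(\pi_h(\cdot\mid s)\,\|\,\mathrm{Unif}\big),\qquad \hat r^\pi_{h,g}=g_h-\hat P_hU^\pi_{h+1,g},$$
$$G^\pi(g)=U^\pi_{1,g}(s_1)-\hat{\mathbb E}[\hat r_g^\pi]+\lambda\|\hat r^\pi_g-\hat r\|_N^2.\tag{2}$$
The function $G^\pi$ is a convex quadratic in $g$. Up to scaling and the entropy term, it is the critic objective in Algorithm 2 of Kang & Oh (2026).

Write $G'(f;d)$ for the derivative of $G$ at $f$ in direction $d$. Define the *excess loss* and the *stationarity gap* by
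$$\mathcal E(f)=G^{\pi_f}(f)-\inf_{g\in\mathcal F}G^{\pi_f}(g),\qquad \mathrm{Gap}(f)=\sup_{g\in\mathcal F}\,-G'(f;g-f).$$
For convex $\mathcal F$, the condition $\mathrm{Gap}(f)=0$ is first-order stationarity, and it holds at every local minimizer. The link between these quantities is not specific to (1).

**Theorem 3.1** (Freezing the policy). *Let $\Lambda$ be a linear map from pairs $(f,v)$ to $\mathbb R^m$ that is continuous in the supremum norm. Let $\psi:\mathbb R^m\to\mathbb R$ be convex and differentiable. Set $G(f)=\psi(\Lambda(f,V_f))$ and $G^\pi(g)=\psi(\Lambda(g,U^\pi_g))$. For all bounded $f,g$,*
$$G(f)=G^{\pi_f}(f),\qquad G'(f;g-f)=(G^{\pi_f})'(f;g-f)\le G^{\pi_f}(g)-G(f).$$
*In particular, $\mathcal E(f)\le\mathrm{Gap}(f)$.*

Objective (1) has this form, with $\Lambda$ listing $v_1(s_1)$ and the induced returns of the $2N$ trajectories. So do the empirical softmax versions of the squared Bellman residual (Baird, 1995) and the projected Bellman error (Maei et al., 2010).

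### 3.2 CONSERVATIVE PREFERENCE-BASED VALUE OPTIMIZATION

Any method that makes the gap small can be used. Algorithm 1 uses Frank–Wolfe steps, with the standard non-convex analysis (Lacoste-Julien, 2016). Let
$$L=\frac{4HB^2}{\alpha}+128\lambda H^2B^2\Big(1+\frac B\alpha\Big),\qquad \Gamma=4HB+16\lambda H^2B^2.$$

---

**Algorithm 1** CPVO: Conservative Preference-based Value Optimization

1. **Input:** datasets $\mathcal D_{\rm PF},\mathcal D_{\rm TJ}$, convex class $\mathcal F$, parameters $\alpha,\lambda$, tolerance $\gamma\in(0,L]$
2. Compute $\hat r$ and $\hat P$ by maximum likelihood, and pick any $f\in\mathcal F$
3. Compute $g\in\arg\min_{g\in\mathcal F}G'(f;g-f)$
4. If $-G'(f;g-f)\le\gamma$, return $\pi_f$
5. Otherwise set $f\leftarrow f+(\gamma/L)(g-f)$ and go to Line 3

---

**Proposition 3.2** (Iteration complexity). *If the minima in Line 3 are attained, Algorithm 1 stops after at most $1+2L\Gamma/\gamma^2$ rounds, at a point with $\mathrm{Gap}(f)\le\gamma$.*

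Line 3 is linear in $g$ and separates over $h$. Over a convex hull, it is solved by a member of the base class. Over a Euclidean ball of linear functions, the update is normalized gradient descent with weight decay. As in PVO, we treat expectations under $\hat P$ as computable.

### 3.3 REVISITING PVO

The original PVO loss has a hard maximum and no conservative term.

**Question**: *Does PVO itself need a global minimizer?*

Over a convex, policy-realizable class it does not. In this subsection we take $\alpha=0$, meaning $V_{h,f}=\max_af_h(\cdot,a)$ and $U^\pi_{h,g}=g_h(\cdot,\pi)$.

**Proposition 3.3** (Local minima of PVO). *Let $\mathcal F$ be convex and contain $Q^\pi$ for every deterministic Markov policy. For every local minimizer $f$ of $\|\hat r_f-\hat r\|_N^2$ over $\mathcal F$, some such policy $\pi$ satisfies*
$$\|\hat r_f-\hat r\|_N\le\|\hat r^\pi_{Q^\pi}-\hat r\|_N.$$

Since $\hat r^\pi_{h,Q^\pi}=r_h^\star+(P_h^\star-\hat P_h)Q^\pi_{h+1}(\cdot,\pi)$, the right side consists only of model estimation errors, which Lemma B.2 controls. A bound of this kind is the only use of global optimality in the proof of Theorem 4.1 of Kang & Oh (2026).

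## 4 THEORETICAL ANALYSIS

We return to $\alpha>0$ and objective (1).

**Assumption 1** (Reward Function Class). *$r^\star\in\mathcal R$.*

**Assumption 2** (Transition Function Class). *$P_h^\star\in\mathcal P_h$ for all $h<H$.*

**Assumption 3** (Policy Realizability). *For every $f\in\mathcal F$ there is $g\in\mathcal F$ with $\max_h\|g_h-Q_h^{\pi_f}\|_\infty\le\varepsilon_{\rm app}$.*

**Definition 2** (Single-Policy Concentrability). *With the convention $0/0=0$,*
$$C^\pi=\sup_{x\in\mathrm{span}\{r_f-r^\star:\,f\in\mathcal F\}}\frac{|\mathbb E_\pi[x(\tau)]-\mathbb E_\mu[x(\tau)]|}{\sqrt{\mathbb E_{\tau^0,\tau^1\sim\mu}[(\Delta x)^2]}}.$$

This is the ratio used by Zhan et al. (2024) and Kang & Oh (2026), taken over a span. It can therefore exceed their class-dependent coefficients, but it obeys the usual density-ratio bounds (Lemma C.2). If the trajectory density ratio of $\pi$ to $\mu$ is at most $C_{\rm TR}$, then $(C^\pi)^2\le C_{\rm TR}/2$. If $\mu$ is Markov and the state-action density ratios are at most $C_{\rm SA}$, then $(C^\pi)^2\le HC_{\rm SA}/2$.

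We also need a complexity measure that remains small for convex hulls.

**Definition 3** (Description Complexity). *The class $\mathcal F$ has complexity at most $D$ if the following holds for every $h\le H$ and integer $1\le k\le N$. There is a distribution $\rho_{h,k}$ over bounded functions such that each $f_h\in\mathcal F_h$ admits a distribution $\rho^{f}_{h,k}$ with*
$$\mathrm{KL}(\rho^f_{h,k}\|\rho_{h,k})\le kD,\qquad \sup_s\ \mathbb E_{g\sim\rho^f_{h,k}}\Big[\max_a\big(g(s,a)-f_h(s,a)\big)^2\Big]\le\frac{B^2}k.$$

By Lemma C.1, the convex hull of $n$ functions has $D\le18\log(2|\mathcal A|)\log n$. A linear class with $\|\theta\|_2\le B$ and features of norm at most one has $D\le2\log(2|\mathcal A|)$, in any dimension.

**Theorem 4.1** (The stationarity gap bounds suboptimality). *Suppose Assumptions 1–3 hold and $\mathcal F$ has complexity at most $D$. Fix $\alpha,\lambda>0$ and $\delta\in(0,1/2]$, and let*
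$$\beta=c\Bigg(\kappa\sqrt{\frac{\log(|\mathcal R|/\delta)}M}+HB\log(2N)\sqrt{\frac{D+\log(HN|\mathcal P|/\delta)}N}+H\alpha\log|\mathcal A|+H\varepsilon_{\rm app}\Bigg).$$
*With probability at least $1-\delta$, simultaneously for all $f\in\mathcal F$ and all policies $\pi$,*
$$J(\pi)-J(\pi_f)\le\mathcal E(f)+\frac{(C^\pi)^2}\lambda+\lambda\beta^2+(1+C^\pi)\beta.\tag{3}$$
*The same bound holds with $\mathrm{Gap}(f)$ in place of $\mathcal E(f)$.*

Theorem 4.1 does not assume convexity. By Theorem 3.1, under any differentiable parametrization, a stationary point of $G$ is also stationary for the quadratic loss $G^{\pi_f}$. Beyond the statistical error, its policy can be bad only if the point is suboptimal for that quadratic loss. Convexity of the class rules this out.

**Corollary 4.2** (Sample complexity of CPVO). *Suppose Assumptions 1–3 hold with $\varepsilon_{\rm app}=0$, and $\mathcal F$ is convex with complexity at most $D$. Fix $\bar C\ge1$, $\varepsilon\in(0,B]$ and $\delta\in(0,1/2]$. Set $\lambda=4\bar C^2/\varepsilon$ and $\alpha=\varepsilon/(c\bar CH\log(2|\mathcal A|))$, and suppose*
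$$M\ge\frac{c\bar C^2\kappa^2\log(|\mathcal R|/\delta)}{\varepsilon^2},\qquad N\ge\frac{c\bar C^2H^2B^2\log^2(2N)\big(D+\log(HN|\mathcal P|/\delta)\big)}{\varepsilon^2}.$$
*With probability at least $1-\delta$, every $f\in\mathcal F$ with $\mathrm{Gap}(f)\le\varepsilon/2$ satisfies*
$$J(\pi_f)\ge\sup_{\pi:\,C^\pi\le\bar C}J(\pi)-\varepsilon.$$
*Algorithm 1 finds such an $f$ with $\mathrm{poly}(H,\bar C,B/\varepsilon,\log(2|\mathcal A|))$ linear minimizations.*

*The conditions on $\mathcal F$ hold, in particular, when $\mathcal F_h=\mathrm{conv}(\mathcal G_h)$ for finite classes $\mathcal G_h$, bounded by $B$, that contain $Q_h^\pi$ for all deterministic Markov $\pi$. In that case $D\le18\log(2|\mathcal A|)\max_h\log|\mathcal G_h|$.*

The last case covers the function class assumptions of Kang & Oh (2026). Up to logarithms, the sample sizes have the form of their Theorem 4.1, with a single-policy coefficient in place of the uniform one. Compared with APPO, the dependence of $N$ on $\varepsilon$ improves from $\varepsilon^{-4}$ to $\varepsilon^{-2}$, again up to logarithms.

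Unlike PVO, CPVO has a conservatism parameter $\lambda$. If no coverage bound is known, the choice $\lambda=1/\beta$ in (3) gives error at most $\mathrm{Gap}(f)+2(1+C^\pi)^2\beta$ against every $\pi$. When transitions are deterministic, the observed successors can serve as $\hat P$. The transition error in the proof is then zero, so Assumption 2 and the term $|\mathcal P|$ can be dropped.

**Neural networks.** Let $g_\theta$, $\theta\in\mathbb R^d$, satisfy $g_{t\theta}=t^pg_\theta$ for all $t\ge0$, where $p\ge1$. Bias-free ReLU networks of depth $p$ are an example. On the unit ball, suppose $|g_\theta|\le B$ and $\theta\mapsto g_\theta$ is $K$-Lipschitz in the supremum norm. Consider networks with $m$ parallel blocks,
$$f_h=\sum_{j=1}^mg_{\theta_{h,j}},\qquad \sum_{j=1}^m\|\theta_{h,j}\|_2^p\le1.\tag{4}$$
They lie in $\mathcal F_h=\mathrm{conv}\{g_\theta:\|\theta\|_2\le1\}$. An argument of Haeffele & Vidal (2017) transfers our result to these parameters.

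**Corollary 4.3** (Parallel networks). *Suppose Assumptions 1–3 hold for this $\mathcal F$. Then Theorem 4.1 applies with $D=18d\log(2|\mathcal A|)\log(1+4K\sqrt N/B)$, for every width $m$. Moreover:*

1. *Every local minimizer of $G$ over the parameters in (4) that has a zero block for each $h$ satisfies $\mathrm{Gap}(f)=0$.*
2. *Suppose $G$ depends on each $f_h$ only through its values at $n_0$ points, and $m\ge n_0+2$. From every point with positive gap, there is a continuous feasible path along which $G$ never increases and ends strictly lower.*

## 5 THE ROLE OF POLICY REALIZABILITY

Kang & Oh (2026) assume that $\mathcal F$ contains $Q^\pi$ for all policies, but their analysis of PVO uses only the optimal action-value function $Q^\star$. The following results show that the stronger assumption matters for optimization.

Let $Q_\alpha^\pi$ be the soft action-value function, the unique $g$ with $g_h=r_h^\star+P_h^\star U^\pi_{h+1,g}$ for all $h$. It is within $H\alpha\log|\mathcal A|$ of $Q^\pi$.

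**Proposition 5.1** (A characterization). *Let $\mathcal S$ be finite, let $\alpha>0$, and let $\mathcal F$ be a linear subspace of $\mathbb R^{[H]\times\mathcal S\times\mathcal A}$. The following are equivalent.*

1. *$Q_\alpha^{\pi_f}\in\mathcal F$ for every $f\in\mathcal F$.*
2. *For every inner product on $\mathbb R^{[H]\times\mathcal S\times\mathcal A}$, every stationary point of $\|r_f-r^\star\|^2$ over $\mathcal F$ has zero loss.*

Proposition 5.1 quantifies over losses. The failure also occurs for the value alignment loss itself.

**Proposition 5.2** (Optimal-value realizability is not enough). *There is an MDP with $H=5$ and two actions, and a linear product class containing $Q^\star$, with the following properties. Under the uniform behavior policy, every policy has state-action density ratios at most $2$. Yet the population PVO loss, computed with the true reward and transitions, has a strict local minimizer whose greedy policy is worse than the behavior policy.*

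**Limitations.** For stochastic dynamics, our guarantees need a realizable transition class. Line 3 of Algorithm 1 can be computationally hard for some base classes. Corollary 4.3 describes the landscape and does not bound the running time of gradient descent on networks. We report no experiments.

## REFERENCES

A. Agarwal, S. Kakade, J. Lee, G. Mahajan. On the theory of policy gradient methods. *JMLR*, 2021.

J.-Y. Audibert, O. Bousquet. Combining PAC-Bayesian and generic chaining bounds. *JMLR*, 2007.

L. Baird. Residual algorithms: Reinforcement learning with function approximation. *ICML*, 1995.

J. Bhandari, D. Russo. Global optimality guarantees for policy gradient methods. *Operations Research*, 2024.

S. Cen et al. Value-incentivized preference optimization. *ICLR*, 2025.

C.-A. Cheng, T. Xie, N. Jiang, A. Agarwal. Adversarially trained actor critic for offline reinforcement learning. *ICML*, 2022.

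P. Christiano et al. Deep reinforcement learning from human preferences. *NeurIPS*, 2017.

B. Dai et al. SBEED: Convergent reinforcement learning with nonlinear function approximation. *ICML*, 2018.

V. de la Peña. A general class of exponential inequalities for martingales and ratios. *Annals of Probability*, 1999.

J. Filar, B. Tolwinski. On the algorithm of Pollatschek and Avi-Itzhak. In *Stochastic Games and Related Topics*, 1991.

D. Garg et al. IQ-Learn: Inverse soft-Q learning for imitation. *NeurIPS*, 2021.

B. Haeffele, R. Vidal. Global optimality in neural network training. *CVPR*, 2017.

Z. Jia, A. Rakhlin, T. Xie. Do we need to verify step by step? *ICML*, 2025.

H. Kang, M. Oh. Adversarial policy optimization for offline preference-based reinforcement learning. *ICLR*, 2025.

H. Kang, M. Oh. Offline preference-based value optimization. 2026.

A. Kumar, A. Zhou, G. Tucker, S. Levine. Conservative Q-learning for offline reinforcement learning. *NeurIPS*, 2020.

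S. Lacoste-Julien. Convergence rate of Frank-Wolfe for non-convex objectives. arXiv:1607.00345, 2016.

H. Liu, B. Snyder, C.-Y. Wei. On the complexity of offline reinforcement learning with $Q^\star$-approximation and partial coverage. arXiv:2602.12107, 2026.

Z. Liu et al. Provably mitigating overoptimization in RLHF. *NeurIPS*, 2024.

H. Maei, C. Szepesvári, S. Bhatnagar, R. Sutton. Toward off-policy learning control with function approximation. *ICML*, 2010.

G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1981.

M. Puterman, S. Brumelle. On the convergence of policy iteration in stationary dynamic programming. *Mathematics of Operations Research*, 1979.

X. Ren, T. Xie. When does trajectory-level supervision permit efficient offline reinforcement learning? arXiv:2606.18531, 2026.

B. Scherrer, M. Geist. Local policy search in a convex space and conservative policy iteration as boosted policy search. *ECML*, 2014.

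T. Xie, C.-A. Cheng, N. Jiang, P. Mineiro, A. Agarwal. Bellman-consistent pessimism for offline reinforcement learning. *NeurIPS*, 2021.

T. Xie, N. Jiang. $Q^\star$ approximation schemes for batch reinforcement learning. *UAI*, 2020.

W. Zhan, M. Uehara, N. Kallus, J. Lee, W. Sun. Provable offline preference-based reinforcement learning. *ICLR*, 2024.

B. Zhu, M. Jordan, J. Jiao. Principled reinforcement learning with human feedback from pairwise or $K$-wise comparisons. *ICML*, 2023a.

H. Zhu, P. Rashidinejad, J. Jiao. Importance weighted actor-critic for optimal conservative offline reinforcement learning. *NeurIPS*, 2023b.

## A DETAILED PROOFS

Throughout the appendices, let
$$e_f=r_f-r^\star,\qquad \beta_{\mathcal F}=HB\log(2N)\sqrt{\frac{D+\log(HN/\delta)}N}.$$
For $f\in\mathcal F$ we have $|r_f(\tau)|\le(2H-1)B$, so $|e_f(\tau)|\le2HB$.

### A.1 PROOF OF THEOREM 4.1

The usual argument first bounds the population alignment loss. Over a large convex hull, a squared loss is in general controlled only at rate $N^{-1/2}$, which would lead to $\varepsilon^{-4}$ samples. We instead pass directly from the *empirical* loss to the comparator, through Lemma A.1.

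*Proof of Theorem 4.1.* Define
$$\zeta(\tau)=B\sum_{h<H}\big\|(\hat P_h-P_h^\star)(\cdot\mid s_h,a_h)\big\|_1+H\alpha\log|\mathcal A|+2H\varepsilon_{\rm app},$$
$$\bar\zeta=\max_{i\in\{0,1\}}\big(\hat{\mathbb E}[\zeta(\tau^i)^2]\big)^{1/2},\qquad \sigma=\|\hat r-r^\star\|_N+2\bar\zeta.$$
For any trajectory function $z$,
$$|z|\le\zeta\quad\Longrightarrow\quad|\hat{\mathbb E}[z]|\le\bar\zeta\ \text{ and }\ \|z\|_N\le2\bar\zeta.\tag{5}$$

**Step 1: an upper bound on $G(f)$.** Fix $f\in\mathcal F$, write $\nu=\pi_f$, and take $g$ from Assumption 3. Let $k_h=g_h(\cdot,\nu)-U^\nu_{h,g}$, which lies in $[0,\alpha\log|\mathcal A|]$. Then
$$\hat r^\nu_{h,g}-r_h^\star=\big[g_h-r_h^\star-P_h^\star g_{h+1}(\cdot,\nu)\big]+(P_h^\star-\hat P_h)g_{h+1}(\cdot,\nu)+\hat P_hk_{h+1}.$$
By the Bellman equation for $Q^\nu$, the bracket is at most $2\varepsilon_{\rm app}$ in absolute value. Summing over $h$ gives $|\hat r_g^\nu(\tau)-r^\star(\tau)|\le\zeta(\tau)$.

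We also have $U^\nu_{1,g}(s_1)\le J(\nu)+\varepsilon_{\rm app}\le J(\nu)+\bar\zeta$. Theorem 3.1 gives $G(f)\le G^\nu(g)+\mathcal E(f)$, so (2) and (5) yield
$$G(f)\le J(\pi_f)-\hat{\mathbb E}[r^\star]+\mathcal E(f)+2\bar\zeta+\lambda\sigma^2.\tag{6}$$

**Step 2: a lower bound on $G(f)$.** Fix a policy $\pi$ with $C=C^\pi<\infty$. Telescoping gives
$$\mathbb E_\pi[r_f(\tau)]=V_{1,f}(s_1)+\sum_h\mathbb E_\pi\big[f_h(s_h,a_h)-V_{h,f}(s_h)\big]\le V_{1,f}(s_1)+\bar\zeta.$$
Since $J(\pi)=\mathbb E_\pi[r_f]-\mathbb E_\pi[e_f]$, Lemma A.1 implies that, for all $f\in\mathcal F$,
$$J(\pi)\le V_{1,f}(s_1)+\bar\zeta-\hat{\mathbb E}[e_f]+2C\|e_f\|_N+c(1+C)\beta_{\mathcal F}.$$
Because $|V_{h,f}|\le B$, we have $|\hat r_f-r_f|\le\zeta$. By (5),
$$-\hat{\mathbb E}[e_f]\le\hat{\mathbb E}[r^\star]-\hat{\mathbb E}[\hat r_f]+\bar\zeta,\qquad \|e_f\|_N\le\|\hat r_f-\hat r\|_N+\sigma.$$
Using $2Cx\le\lambda x^2+C^2/\lambda$, we obtain
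$$J(\pi)-\hat{\mathbb E}[r^\star]\le G(f)+\frac{C^2}\lambda+2C\sigma+2\bar\zeta+c(1+C)\beta_{\mathcal F}.\tag{7}$$

**Step 3: combining the bounds.** Add (6) and (7), and use $4\bar\zeta\le2\sigma$:
$$J(\pi)-J(\pi_f)\le\mathcal E(f)+\frac{C^2}\lambda+\lambda\sigma^2+(1+C)(2\sigma+c\beta_{\mathcal F}).$$
Lemma B.2 and Minkowski's inequality give $2\sigma+c\beta_{\mathcal F}\le\beta$. After replacing $\delta$ by $\delta/6$, this proves (3) for the fixed $\pi$ and all $f$, with probability at least $1-\delta$.

To cover all comparators, define
$$Z=\inf_{f\in\mathcal F}\big[J(\pi_f)+\mathcal E(f)\big],\qquad b(\pi)=J(\pi)-\frac{(C^\pi)^2}\lambda-\lambda\beta^2-(1+C^\pi)\beta.$$
The numbers $b(\pi)$ are deterministic, and $\mathbb P(Z\ge b(\pi))\ge1-\delta$ for each $\pi$. Take a sequence with $b(\pi_j)\uparrow\sup_\pi b(\pi)$. The events $\{Z\ge b(\pi_j)\}$ decrease, so their intersection has probability at least $1-\delta$. Finally, $\mathcal E\le\mathrm{Gap}$ by Theorem 3.1. $\square$

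The next lemma tests the residual against one weight function. Xie & Jiang (2020) and Zhu et al. (2023b) use such weights inside their algorithms and need a class that contains them. Here the weight appears only in the proof.

**Lemma A.1** (Empirical change of measure). *Fix $\pi$ with $C=C^\pi<\infty$. With probability at least $1-3\delta$, for all $f\in\mathcal F$,*
$$\hat{\mathbb E}[e_f]-\mathbb E_\pi[e_f]\le2C\|e_f\|_N+c(1+C)\beta_{\mathcal F}.$$

*Proof.* Let $\mathbb E$ denote expectation over a pair drawn from $\mu\otimes\mu$. By Definition 2, the map $\Delta x\mapsto\mathbb E_\pi[x]-\mathbb E_\mu[x]$ is a well-defined linear functional of norm $C$ on a subspace of $L^2(\mu\otimes\mu)$. The Riesz representation theorem gives a function $W$, not depending on the data, with $\mathbb E[W^2]=C^2$ and
$$\mathbb E_\pi[e_f]=\mathbb E\big[e_f(\tau^0)+W\Delta e_f\big]\qquad\text{for all }f\in\mathcal F.$$

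Let $\ell=\log(1/\delta)$ and $w=W\,\mathbb 1\{|W|\le C\sqrt{N/\ell}\}$. Then $\mathbb E|W-w|\le C\sqrt{\ell/N}$. Since $|\Delta e_f|\le4HB$, replacing $W$ by $w$ changes the right side by at most $4HBC\sqrt{\ell/N}$.

By Lemma C.3(a), $\hat{\mathbb E}[w^2]\le3C^2$ with probability at least $1-\delta$. On this event, both $u=1+w$ and $u=-w$ satisfy $\hat{\mathbb E}[u^2]+\mathbb E[u^2]\le4(1+C)^2$. Apply Lemma B.1 with $(u,i)=(1+w,0)$ and $(u,i)=(-w,1)$. For all $f$,
$$\mathbb E_\pi[e_f]\ge\hat{\mathbb E}[e_f]+\hat{\mathbb E}[w\Delta e_f]-c(1+C)\beta_{\mathcal F}.$$
The Cauchy–Schwarz inequality gives $\hat{\mathbb E}[w\Delta e_f]\ge-\sqrt3\,C\|e_f\|_N$, which completes the proof. $\square$

### A.2 PROOFS FOR SECTION 3

*Proof of Theorem 3.1.* Substituting the formula for $\pi_f$ gives $V_f=U_f^{\pi_f}$, so $G(f)=G^{\pi_f}(f)$. For a bounded direction $d$,
$$\partial_tV_{h,f+td}(s)=d_h(s,\pi_{f+td}),\qquad \partial_t^2V_{h,f+td}(s)=\frac1\alpha\mathrm{Var}_{a\sim\pi_{f+td}}\big(d_h(s,a)\big)\in\Big[0,\frac{\|d\|_\infty^2}\alpha\Big].\tag{8}$$
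On the other hand, $U^{\pi_f}_{h,f+td}=V_{h,f}+t\,d_h(\cdot,\pi_f)$. Taylor's theorem gives
$$\big\|V_{f+td}-U^{\pi_f}_{f+td}\big\|_\infty\le\frac{t^2\|d\|^2_\infty}{2\alpha}.$$
Since $\Lambda$ is continuous and $\psi$ is locally Lipschitz, $G(f+td)-G^{\pi_f}(f+td)=O(t^2)$. The two derivatives therefore agree.

The function $G^{\pi_f}$ is the composition of $\psi$ with an affine map, so it is convex. This gives the stated inequality. Taking the supremum over $g\in\mathcal F$ gives $\mathcal E(f)\le\mathrm{Gap}(f)$. $\square$

*Proof of Proposition 3.2.* Consider $f+t(g-f)$ for $f,g\in\mathcal F$ and $t\in[0,1]$. By (8), each soft value has first derivative at most $2B$ in absolute value and second derivative in $[0,4B^2/\alpha]$. The conservative term thus has second derivative at most $4HB^2/\alpha$.

For one data pair, let $x(t)=\Delta(\hat r_{f+t(g-f)}-\hat r)$. Then $|x|\le4HB$, $|x'|\le8HB$ and $|x''|\le8HB^2/\alpha$. Hence $(x^2)''\le128H^2B^2(1+B/\alpha)$, and the second derivative of $G$ along the segment is at most $L$.

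Each update therefore lowers $G$ by at least $\gamma^2/L-\gamma^2/(2L)=\gamma^2/(2L)$. On $\mathcal F$, the objective lies in $[-2HB,\ 2HB+16\lambda H^2B^2]$, an interval of length $\Gamma$. So there are at most $2L\Gamma/\gamma^2$ updates. $\square$

*Proof of Proposition 3.3.* Let $\mathcal A_h(s)=\arg\max_af_h(s,a)$. Backward induction in the true MDP, with actions restricted to these sets, gives a deterministic policy $\pi$ with
$$Q_h^\pi(s,\pi)=\max_{a\in\mathcal A_h(s)}Q^\pi_h(s,a).$$
Put $f^t=f+t(Q^\pi-f)$, which lies in $\mathcal F$ for $t\in[0,1]$. The right derivative of $V_{h,f^t}(s)$ at zero is
$$\max_{a\in\mathcal A_h(s)}(Q_h^\pi-f_h)(s,a)=Q_h^\pi(s,\pi)-V_{h,f}(s).$$
By bounded convergence, the right derivative of $\hat r_{f^t}$ is $\hat r^\pi_{Q^\pi}-\hat r_f$. Local minimality implies
$$\hat{\mathbb E}\big[\Delta(\hat r_f-\hat r)\,\Delta(\hat r^\pi_{Q^\pi}-\hat r_f)\big]\ge0.$$
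Rearranging and applying the Cauchy–Schwarz inequality gives $\|\hat r_f-\hat r\|_N^2\le\|\hat r_f-\hat r\|_N\|\hat r^\pi_{Q^\pi}-\hat r\|_N$. $\square$

### A.3 PROOFS OF THE COROLLARIES

*Proof of Corollary 4.2.* For a large enough constant $c$, the stated choices ensure $\beta\le\varepsilon/(10\bar C)$. When $C^\pi\le\bar C$, the last three terms of (3) sum to at most
$$\frac\varepsilon4+\frac\varepsilon{25}+\frac\varepsilon5<\frac\varepsilon2.$$
The number of rounds follows from Proposition 3.2 with $\gamma=\varepsilon/2$.

For the last claim, let $\pi$ be any Markov policy. Draw independent uniform variables $\xi_1,\dots,\xi_H$, and let $\pi_h^\xi(s)$ be the $\xi_h$-quantile of $\pi_h(\cdot\mid s)$ in a fixed ordering of $\mathcal A$. Each $\xi_h$ is independent of the history up to $s_h$. Averaging the deterministic policies $\pi^\xi$ therefore reproduces the trajectory law of $\pi$ from every starting pair. Hence
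$$Q_h^\pi=\mathbb E_\xi\big[Q_h^{\pi^\xi}\big]\in\mathrm{conv}(\mathcal G_h),$$
and Assumption 3 holds with $\varepsilon_{\rm app}=0$. Lemma C.1(a) bounds $D$. $\square$

*Proof of Corollary 4.3.* The unit ball has a $B/(2K\sqrt N)$-net of size at most $(1+4K\sqrt N/B)^d$. The value of $D$ follows from Lemma C.1(a).

For part 1, take $\vartheta_1,\dots,\vartheta_H$ in the unit ball and let $g=(g_{\vartheta_h})_h$. For each $h$, replace one zero block by $t^{1/p}\vartheta_h$ and multiply the other blocks by $(1-t)^{1/p}$. This path is continuous and feasible, and it represents $(1-t)f+tg$. Local minimality gives $G'(f;g-f)\ge0$. By linearity, the same holds for every $g\in\mathcal F$.

For part 2, suppose step $h$ has no zero block. Write $\theta_{h,j}=b_j^{1/p}\vartheta_j$ with $b_j>0$ and $\|\vartheta_j\|_2=1$. Let $v_j\in\mathbb R^{n_0+1}$ list the values of $g_{\vartheta_j}$ at the $n_0$ points, followed by a $1$. Since $m\ge n_0+2$, there is $z\ne0$ with $\sum_jz_jv_j=0$.

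In particular $\sum_jz_j=0$, so $z$ has a negative entry. Move $b$ in direction $z$ until an entry reaches zero. This preserves $\sum_jb_j$ and the $n_0$ function values, and hence preserves feasibility, $G$ and the gap. Do this for each $h$.

Since the gap is positive, linearity gives some $g=(g_{\vartheta_h})_h$ with $G'(f;g-f)<0$. An initial piece of the corresponding path from part 1 strictly decreases $G$. $\square$

### A.4 PROOFS FOR SECTION 5

*Proof of Proposition 5.1.* Fix $f\in\mathcal F$ and let $q=Q_\alpha^{\pi_f}$. The linear map
$$(Td)_h=d_h-P_h^\star d_{h+1}(\cdot,\pi_f)$$
is block triangular with identity diagonal, so it is invertible. Since $V_f=U_f^{\pi_f}$, we have $e_f=T(f-q)$. By (8), the derivative of the loss in direction $d$ is $2\langle e_f,Td\rangle$.

If $q\in\mathcal F$, the derivative in direction $q-f$ is $-2\|e_f\|^2$. So a stationary point has zero loss.

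If $q\notin\mathcal F$, then $e_f\notin T\mathcal F$. Extend $e_f$ and a basis of $T\mathcal F$ to a basis of the whole space, and declare it orthonormal. For this inner product, $f$ is stationary and has loss one. $\square$

*Proof of Proposition 5.2.* The actions are $\pm1$. From $s_1$, either action leads to state $u$ or state $v$ with equal probability, and the process remains there. Let $f_h^\theta(u,a)=\theta_ha$ for $h=2,\dots,5$, and let $f^\theta$ vanish elsewhere.

Use the hard maximum, and define $r^\star$ as the induced reward of $\theta=(1,1,1,1)$. That function satisfies the Bellman optimality equation, so it equals $Q^\star$. The optimal value is $0$, and each use of action $-1$ at $u$ costs $2$. Actions do not affect transitions, so all state-action density ratios are at most $2$.

Put $S=\sum_{h=3}^5(1-|\theta_h|)$. Direct calculation gives
$$e_{f^\theta}(\tau)=\tfrac12(1-|\theta_2|)+\mathbb 1\{s_2=u\}\Big(S+\sum_{h=2}^5(\theta_h-1)a_h\Big).$$
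The population loss is twice the variance of this quantity under the uniform policy:
$$\mathbb E\big[(\Delta e_{f^\theta})^2\big]=\sum_{h=2}^5(\theta_h-1)^2+\tfrac12S^2.$$
On the open set $\theta_3,\theta_4,\theta_5<0$, this is a strictly convex quadratic. Its gradient vanishes at $(1,-\frac15,-\frac15,-\frac15)$, which is therefore a strict local minimizer. The greedy policy there has value $-3$, while the uniform policy has value $-2$. $\square$

## B CONCENTRATION LEMMAS

The first proof uses PAC-Bayesian chaining (Audibert & Bousquet, 2007).

**Lemma B.1.** *Fix a bounded function $u$ of a trajectory pair, a number $\bar u>0$, and $i\in\{0,1\}$. With probability at least $1-\delta$, if $\hat{\mathbb E}[u^2]+\mathbb E[u^2]\le\bar u^2$, then*
$$\sup_{f\in\mathcal F}\,(\hat{\mathbb E}-\mathbb E)\big[u\,e_f(\tau^i)\big]\le c\,\bar u\,\beta_{\mathcal F}.$$

*Proof.* For a function $g$ on $\mathcal S\times\mathcal A$, let $V_g$ be its soft value. Along $\tau^i$, define
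$$\phi_1(g)=g(s_1,a_1)-r^\star(\tau^i),\qquad \phi_h(g)=g(s_h,a_h)-P^\star_{h-1}V_g(s_{h-1},a_{h-1})\quad(h\ge2).$$
Then $e_f(\tau^i)=\sum_h\phi_h(f_h)$ and $|\phi_h(f_h)|\le2B$.

Soft values satisfy $|V_g(s)-V_{g'}(s)|\le\max_a|g(s,a)-g'(s,a)|$. By Definition 3 and the inequalities of Jensen and Minkowski, for every trajectory,
$$\Big(\mathbb E_{g\sim\rho^f_{h,k}}\big[(\phi_h(g)-\phi_h(f_h))^2\big]\Big)^{1/2}\le\frac{2B}{\sqrt k}.\tag{9}$$

Fix $h$ and let $j_*=\lfloor\log_4N\rfloor$. Draw independent $g_j\sim\rho^f_{h,4^j}$ for $0\le j\le j_*$, and write $\mathbb E_g$ for their expectation. Set
$$X_0=u\,\phi_h(g_0),\qquad X_j=u\big(\phi_h(g_j)-\phi_h(g_{j-1})\big)\quad(j\ge1).$$
By (9), pointwise in the trajectory pair,
$$\mathbb E_g[X_j^2]\le36B^24^{-j}u^2,\qquad \Big|u\,\phi_h(f_h)-\sum_{j=0}^{j_*}\mathbb E_g[X_j]\Big|\le\frac{4B|u|}{\sqrt N}.\tag{10}$$

Fix $j$ and $t>0$. For fixed functions $g_j,g_{j-1}$, Lemma C.3(b) shows that
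$$Z=tN\Big((\hat{\mathbb E}-\mathbb E)[X_j]-t(\hat{\mathbb E}+\mathbb E)[X_j^2]\Big)$$
satisfies $\mathbb E_{\rm data}[e^Z]\le1$. Integrate over the reference distribution $\rho_{h,4^j}\otimes\rho_{h,4^{j-1}}$, omitting the second factor when $j=0$.

Let $\ell=\log(HN/\delta)$. By Markov's inequality, the integral of $e^Z$ is at most $e^\ell$ with probability at least $1-e^{-\ell}$. On this event, the Donsker–Varadhan inequality gives $\mathbb E_g[Z]\le2\cdot4^jD+\ell$ for all $f$ at once. With (10) and the hypothesis on $u$,
$$(\hat{\mathbb E}-\mathbb E)\big[\mathbb E_gX_j\big]\le36tB^2\bar u^24^{-j}+\frac{4^j(2D+\ell)}{tN}.$$
The deterministic choice $t=4^j\sqrt{(2D+\ell)/N}/(6B\bar u)$ makes the right side equal to $12B\bar u\sqrt{(2D+\ell)/N}$.

There are at most $HN$ pairs $(h,j)$, so all these events hold together with probability at least $1-\delta$. The remainder in (10) contributes at most $8B\bar u/\sqrt N$ for each $h$. Summing over $j$ and $h$ proves the lemma. $\square$

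The next lemma is the standard maximum likelihood bound (see, e.g., Zhan et al., 2024).

**Lemma B.2.** *Under Assumptions 1 and 2, with probability at least $1-3\delta$,*
$$\|\hat r-r^\star\|_N^2\le\frac{4\kappa^2\log(|\mathcal R|/\delta)}M+\frac{16B^2\log(1/\delta)}N,$$
*and, for every $h<H$, with the sum taken over the $2N$ trajectories of $\mathcal D_{\rm TJ}$,*
$$\sum_\tau\big\|(\hat P_h-P_h^\star)(\cdot\mid s_h,a_h)\big\|_1^2\le8\log(H|\mathcal P|/\delta).$$

*Proof.* Distributions $p,p^\star$ at total variation distance $d$ satisfy
$$\mathbb E_{p^\star}\big[\sqrt{p/p^\star}\big]\le\sqrt{1-d^2}\le1-d^2/2.$$

Condition on the state-action pairs at step $h$. For a candidate $P\in\mathcal P_h$, let $d_\tau$ be its total variation distance from $P_h^\star$ at the pair in $\tau$. Apply Markov's inequality to the square root of the likelihood ratio. The candidate has likelihood at least that of $P_h^\star$ with probability at most $\exp(-\frac12\sum_\tau d_\tau^2)$. A union bound over $P$ and $h$ gives the second claim, since the $\ell_1$ distance is $2d_\tau$.

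For $r\in\mathcal R$, the distance between the label distributions at a pair is at least $|\Delta(r-r^\star)|/\kappa$. The same argument, now averaging over the pairs, gives
$$\mathbb E\big[(\Delta(\hat r-r^\star))^2\big]\le\frac{2\kappa^2\log(|\mathcal R|/\delta)}M.$$
The estimate $\hat r$ is independent of $\mathcal D_{\rm TJ}$, and $(\Delta(\hat r-r^\star))^2\le16B^2$. Lemma C.3(a) gives the first claim. $\square$

## C SUPPORTING LEMMAS

**Lemma C.1** (Complexity bounds).

*(a) Suppose $\mathcal F_h=\mathrm{conv}(\mathcal G_h)$, where each $\mathcal G_h$ is bounded by $B$ and contains a $B/(2\sqrt N)$-net of size at most $n$ in the supremum norm. Then $D\le18\log(2|\mathcal A|)\log n$.*

*(b) Suppose $\mathcal F_h=\{\langle\theta,\varphi_h\rangle:\theta\in\mathbb R^d,\ \|\theta\|_2\le B\}$ with $\|\varphi_h(s,a)\|_2\le1$. Then $D\le2\log(2|\mathcal A|)$.*

*Proof.* Centered sub-Gaussian variables $Z_a$ with variance proxy $v$ satisfy $\mathbb E[e^{Z_a^2/(4v)}]\le\sqrt2$. By Jensen's inequality,
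$$\mathbb E\big[\max_aZ_a^2\big]\le4v\log(2|\mathcal A|).\tag{11}$$

Part (a) is Maurey's sampling argument (Pisier, 1981). Write $f_h$ as a mixture and round its components to the net. This changes $f_h$ by at most $B/(2\sqrt k)$. Let $\rho^f_{h,k}$ be the law of the average of $m=\lceil16k\log(2|\mathcal A|)\rceil$ independent draws from the rounded mixture.

Hoeffding's lemma gives $v=B^2/m$. By (11), the root mean square sampling error is at most $B/(2\sqrt k)$, so the total error is at most $B/\sqrt k$. Define $\rho_{h,k}$ in the same way using uniform draws from the net. The KL divergence is at most $m\log n\le18k\log(2|\mathcal A|)\log n$.

For part (b), set $v=B^2/(4k\log(2|\mathcal A|))$. Draw the parameter from $\mathcal N(\theta,vI)$, with reference distribution $\mathcal N(0,vI)$. The error bound follows from (11), and the KL divergence is at most $B^2/(2v)=2k\log(2|\mathcal A|)$. $\square$

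The Markov case of the next lemma is a form of the change of trajectory measure of Jia et al. (2025); see also Ren & Xie (2026).

**Lemma C.2** (Coverage bounds). *If the trajectory density ratio of $\pi$ to $\mu$ is at most $C_{\rm TR}$, then $(C^\pi)^2\le C_{\rm TR}/2$. If $\mu$ is Markov and all state-action density ratios are at most $C_{\rm SA}$, then $(C^\pi)^2\le HC_{\rm SA}/2$.*

*Proof.* We have $\mathbb E[(\Delta x)^2]=2\,\mathrm{Var}_\mu(x)$. For the first claim, Jensen's inequality gives
$$(\mathbb E_\pi[x]-\mathbb E_\mu[x])^2\le\mathbb E_\pi\big[(x-\mathbb E_\mu[x])^2\big]\le C_{\rm TR}\mathrm{Var}_\mu(x).$$

For the second, every $x$ in Definition 2 is a sum of per-step rewards. Let $A_h$ be the advantage function of $\mu$ for those rewards. In the Doob martingale of $x(\tau)$ under $\mu$, the increment from revealing $a_h$ is $A_h(s_h,a_h)$. Thus $\sum_h\mathbb E_\mu[A_h^2]\le\mathrm{Var}_\mu(x)$. The performance difference identity then gives
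$$(\mathbb E_\pi[x]-\mathbb E_\mu[x])^2=\Big(\sum_h\mathbb E_\pi[A_h]\Big)^2\le H\sum_h\mathbb E_\pi[A_h^2]\le HC_{\rm SA}\mathrm{Var}_\mu(x).\qquad\square$$

**Lemma C.3** (Exponential inequalities).

*(a) For $N$ i.i.d. copies of $Y\in[0,b]$, with probability at least $1-\delta$, their mean is at most $2\mathbb E[Y]+b\log(1/\delta)/N$.*

*(b) For square-integrable $X$ and $t>0$,*
$$\mathbb E\exp\big(t(X-\mathbb EX)-t^2(X^2+\mathbb E[X^2])\big)\le1.$$

*Proof.* For (a), the case $b=0$ is trivial. Otherwise convexity gives $\mathbb E[e^{Y/b}]\le\exp((e-1)\mathbb E[Y]/b)$. Multiply over the sample and apply Markov's inequality.

Part (b) uses symmetrization, as in de la Peña (1999). Let $X'$ be an independent copy of $X$. The variable $X-X'$ is symmetric and $\cosh y\le e^{y^2/2}$, so
$$\mathbb E\exp\Big(t(X-X')-\frac{t^2}2(X-X')^2\Big)\le1.$$
Apply Jensen's inequality over $X'$ and use $(X-X')^2\le2X^2+2X'^2$. $\square$
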